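\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Logarithmic Regret from Logarithmically Many Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization over the unit ball, hints that are $\alpha$-correlated with the next cost vector bring the regret down from $\sqrt T$ to $\log T$. For unit-length costs, $\Theta(\sqrt T/\alpha)$ such hints are known to be necessary and sufficient. We show that this barrier comes from forecasting one round at a time. If the learner may ask for a hint of the same quality about the \emph{sum} of the costs over an interval of at most $H$ future rounds, then the number of hints needed for logarithmic regret is
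$\Theta\big(\log(\alpha^2T)/\alpha^2+\sqrt{T/H}/\alpha\big)$ for $\alpha\le1/4$.
Thus $O(\log T)$ long-range hints do as well as a hint in every round. With $k$ long-range hints, the optimal regret decays as $\sqrt T\,e^{-\Theta(\alpha^2k)}$ until it reaches its logarithmic floor. Deterministic algorithms still need $\Omega(T/\log^2T)$ hints. For arbitrary bounded costs and any strongly convex norm, we obtain polylogarithmic regret from polylogarithmically many hints, where nearly $T$ single-round hints would be required.
\end{abstract}

\section{Introduction}

A weak prediction can be worth a great deal to an online learner. In online linear optimization (OLO) over the Euclidean ball, the minimax regret is of order $\sqrt T$. Following Hazan and Megiddo~\cite{HM07}, Dekel et al.~\cite{DFHJ17} showed that it becomes logarithmic if each cost vector is preceded by a \emph{hint} that has correlation $\alpha>0$ with it. Bhaskara et al.~\cite{BCKP20} obtained the dimension-free bound $O(\log T/\alpha)$.

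Predictions are expensive, so it matters how many are needed. This question was raised by Bhaskara, Cutkosky, Kumar and Purohit~\cite{BCKP21}, whose work is our starting point. For unit-length costs they proved that $O(\sqrt T/\alpha)$ hints give logarithmic regret, and that $o(\sqrt T/\alpha)$ hints leave it at $\Omega(\sqrt T)$. Shorter cost vectors are charged less in their accounting. If costs may vanish and every query is counted, then $k$ perfect hints still leave regret $\Omega(\min\{\sqrt T,T/k\})$, even in one dimension; this is due to Russo et al.~\cite{Russo24}. Query budgets have since been studied for noisy comparisons~\cite{DGLR26} and for bandit feedback~\cite{BCMS26}. In all these models, improving on the $\sqrt T$ rate takes polynomially many queries.

In all of them, too, a query concerns a single round. Forecasts are often about a period instead: next quarter's demand, or the direction of a market over a month. We therefore let the learner name an interval of future rounds and receive one vector that is $\alpha$-correlated with the \emph{total} cost over that interval. The forecaster may be biased in any way consistent with this promise, so repeating a question does not help.

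It is not evident that such hints are any more useful. Following one hint for the whole game secures only an $\alpha$ fraction of the optimal gain, which is linear regret. Cutting time into $k$ blocks and treating each block as one hinted round gives regret $O((T/k)\log k/\alpha)$. Multi-step and block-level predictions have been used before~\cite{Chen15,Flas21,LYL26}, but there they are supplied for every round or block, and the guarantees depend on their additive errors.

\paragraph{Our contributions.}
Let $H$ be the length of the longest interval that may be queried. For unit-length costs and $\alpha\le 1/4$, we show that the number of hints needed for logarithmic regret is, up to absolute constants,
\begin{equation}\label{eq:kstar}
k^\star=\frac{\log(\alpha^2T)}{\alpha^2}+\frac1\alpha\sqrt{\frac TH}.
\end{equation}
With $O(k^\star)$ hints, an algorithm that takes linear time per round has expected regret $O(\log(\alpha^2T)/\alpha)$ (Theorem~\ref{thm:main}). No number of hints gives a better dimension-free bound, and with $k^\star/512$ hints the regret is polynomial in $T$ (Theorem~\ref{thm:lb}). The threshold of~\cite{BCKP21} is the case $H=1$. For large $H$ the threshold is exponentially smaller, and we determine the whole trade-off: the optimal regret with $k$ hints is of order
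\[
\sqrt T\,e^{-\Theta(\alpha^2k)}+\frac{\log(\alpha^2T)}{\alpha}.
\]
In other words, every $\Theta(1/\alpha^2)$ hints halve the regret.

Randomness is essential for this. A deterministic algorithm needs $\Omega(T/\log^2T)$ hints for logarithmic regret, whatever $H$ is (Theorem~\ref{thm:det}). The roughly quadratic gap between randomized and deterministic algorithms found in~\cite{BCKP21} thus becomes exponential. We also give versions of our algorithm that tolerate bad hints and that succeed with high probability.

Finally, the phenomenon is not tied to unit-length costs or to Euclidean geometry. For arbitrary bounded costs and any strongly convex norm, $O(\log^3T/\alpha^2)$ hints give regret $O(\log^2T/\alpha)$. For any fixed $\varepsilon>0$, $O(T^\varepsilon/\alpha^2)$ hints give regret $O(\log T/\alpha)$ (Theorem~\ref{thm:general}). Every query is counted here, so by~\cite{Russo24} these guarantees would take $T/\mathrm{polylog}(T)$ single-round hints.

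A small calculation suggests why so few hints can suffice. Let the costs be noise plus a drift of size $\mu$. A learner without hints gains about $\mu$ per round by following the drift, and curvature limits its regret to about $(\log T)/\mu$. On an interval of length $\ell$ the costs sum to a vector of length at least about $\sqrt\ell$, so following a hint gains about $\alpha\sqrt\ell$ and forgoes $\mu\ell$. For $\ell$ of order $\alpha^2/\mu^2$, the difference is of order $\alpha^2/\mu$. Hence $(\log T)/\alpha^2$ hints pay for all the regret, \emph{whatever the value of $\mu$}.

\paragraph{Organization.}
The model is defined in Section~\ref{sec:prelim}. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:ext} extends it, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:general} treats arbitrary costs and norms. Proofs not given in these sections appear in the Supplementary Material.

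\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:general}, $\norm\cdot$ is the Euclidean norm, $\B^d$ is its unit ball, and all cost vectors have length one. We write $c_I=\sum_{t\in I}c_t$ for an interval $I$, and $S_t=c_1+\dots+c_t$. Logarithms are natural unless a base is shown.

\medskip\noindent{\bf OLO and regret.}
The costs $c_1,\dots,c_T$ are fixed before play begins, which is the natural setting for forecasts about future rounds. In round $t$ the algorithm chooses $x_t\in\B^d$ and then sees $c_t$. It is convenient to describe the algorithm by $y_t=-x_t$ and to call $\iprod{c_t,y_t}$ its \emph{gain}. The regret is
\[
\regret=\max_{u\in\B^d}\sum_{t=1}^T\iprod{c_t,x_t-u}=\norm{S_T}-\sum_{t=1}^T\iprod{c_t,y_t}.
\]

\noindent{\bf Interval hints.}
Before choosing $x_t$, the algorithm may query intervals $I\subseteq\{t,\dots,T\}$ with $|I|\le H$. Each query returns a hint $h\in\B^d$. The hint is \emph{$\alpha$-good} if
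\[
\iprod{h,c_I}\ge\alpha\norm{c_I}.
\]
For $H=1$ and unit-length costs this is the definition of~\cite{DFHJ17,BCKP21}. Except in Section~\ref{sec:bad}, all hints are $\alpha$-good. Subject to that, they may be chosen adversarially in response to the queries. The algorithm knows $\alpha\in(0,1]$, $H$ and $T$. We assume $\alpha^2T\ge4$, since otherwise regret $O(1/\alpha)$ needs no hints, and we put $L=\log(\alpha^2T)$.

\medskip\noindent{\bf The FTRL potential.}
For $W>0$, let
\[
\Psi_W(s)=\max_{\norm y\le1}\Big\{\iprod{s,y}+\frac W2\big(1-\norm y^2\big)\Big\}
=\begin{cases}(\norm s^2+W^2)/(2W)&\text{if }\norm s\le W,\\ \norm s&\text{otherwise.}\end{cases}
\]
The maximizer $g_W(s)=s/\max\{W,\norm s\}$ is the action of Follow the Regularized Leader (FTRL). The function $\Psi_W$ is convex and $1$-Lipschitz, with gradient $g_W$. It has the following properties with $\beta=1$; we carry $\beta$ along for Section~\ref{sec:general}.
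\begin{itemize}
\item[(P1)] $\max\{\norm s,W/2\}\le\Psi_W(s)\le\max\{\norm s,W\}$, and $\Psi_W(0)=W/2$.
\item[(P2)] $\Psi_W(s+z)\le\Psi_W(s)+\iprod{z,g_W(s)}+\beta\norm z^2/(2W)$.
\item[(P3)] $\Psi_{2W}(s)\le\Psi_W(s)+W/2$, and $\Psi_{2W}(s)=\Psi_W(s)$ if $\norm s\ge2W$.
\end{itemize}

\section{Main algorithm}\label{sec:alg}

\paragraph{Intuition and outline.}
We take two observations from earlier work. When $\norm{S_t}$ is large, following the leader on a curved set incurs little regret~\cite{HLGS17}. When it is small, little is lost by replacing FTRL with hints at random times~\cite{BCKP21}. The freedom to choose the length of a query lets us balance these effects at every scale.

Suppose that $\norm{S_t}$ stays below $2W$ for $N$ rounds, and let $b=N/W$. By (P2), FTRL falls behind its potential by at most $b/2$ in this time. Its total gain is $O(W)$, so switching it off on a random fraction $p$ of the rounds costs $O(pW)$. We show in Section~\ref{sec:harvest} that a hint for a block of $\rho^2$ rounds can be turned into a gain of order $\alpha\rho$ on \emph{every} cost sequence. Sampling blocks at rate $p$ therefore brings in about $pN\alpha/\rho$. With $\rho\approx\alpha b$ and $p\approx b/W$, all three quantities have order $b$, and the constants can be set so that the last one dominates. The number of sampled blocks is $pN/\rho^2\approx1/\alpha^2$, independently of $N$ and $W$.

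The remaining difficulty is that $N$, and hence $b$, is unknown. In Section~\ref{sec:stake} we treat $b$ as a stake, which is raised when the guess pays off and lowered when it does not. Section~\ref{sec:full} combines the two parts.

\subsection{Turning a hint into a sure gain}\label{sec:harvest}

Playing the hint throughout a block $I$ gains at least $\alpha\norm{c_I}$, which may be zero. We complement it with a bet that the costs will cancel.

Fix an integer $\rho\ge1$ and number the rounds of a block $1,\dots,\rho^2$. Let $D_s$ be the sum of its first $s$ costs, and let $\tau$ be the first $s$ with $\norm{D_s}\ge\rho$, or $\infty$ if there is none. Given a hint $h$ for the block, define
\begin{equation}\label{eq:z}
z_s=\frac{h+\alpha v_s}{2},\qquad
v_s=\begin{cases}-D_{s-1}/\rho&\text{if }s\le\tau,\\ -D_\tau/\norm{D_\tau}&\text{if }s>\tau.\end{cases}
\end{equation}
The point $z_s$ lies in $\B^d$ and is known before $c_s$ is revealed.

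\begin{lemma}\label{lem:harvest}
For every $n\le\rho^2$,
\begin{equation}\label{eq:harvest}
\sum_{s=1}^n\iprod{c_s,z_s}\ \ge\ \frac{\alpha n}{4\rho}+\frac12\big(\iprod{h,D_n}-\alpha\norm{D_n}\big).
\end{equation}
In particular, the gain over the first $n$ rounds is at least $-\norm{D_n}$. If $h$ is $\alpha$-good, the gain over the whole block is at least $\alpha\rho/4$.
\end{lemma}

\begin{proof}
Let $F_n=\norm{D_n}+\sum_{s\le n}\iprod{c_s,v_s}$. We must show that $F_n\ge n/(2\rho)$. Since the costs have length one,
\begin{equation}\label{eq:square}
2\sum_{s\le n}\iprod{c_s,D_{s-1}}=\norm{D_n}^2-n.
\end{equation}
For $n\le\tau$ this gives
\[
F_n=\frac{n+\rho^2-(\norm{D_n}-\rho)^2}{2\rho}.
\]
If $n<\tau$, the subtracted square is at most $\rho^2$, and we are done. If $n=\tau$, it is at most $1\le n$, so $F_\tau\ge\rho/2$. If $n>\tau$, then $F_n-F_\tau=\norm{D_n}-\iprod{D_n,D_\tau}/\norm{D_\tau}\ge0$. As $\rho/2\ge n/(2\rho)$, the claim holds in all cases.
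\end{proof}

The bound on $F_n$ is a pathwise form of Burkholder's weak-type inequality for the square function~\cite{Burk66}. For the correspondence between martingale inequalities and online strategies, see~\cite{BS15,RS17}.

\subsection{Raising and lowering the stake}\label{sec:stake}

Time is divided into \emph{stages}. A stage has a radius $W$, a stake $b\le W$, and a clock. It ends as soon as $\norm{S_t}\ge2W$, or the clock runs out, or round $T$ has been played. It \emph{succeeds} if the clock runs out with $\norm{S_t}<2W$, and it \emph{fails} otherwise. Our clocks depend only on the costs. The stages and their outcomes are therefore not random.

\begin{algorithm}[ht]
\caption{Stake schedule.}\label{alg:stake}
\begin{algorithmic}
\REQUIRE A power of two $b_0\ge2$ and a routine for playing one stage
\STATE $W\gets b_0$, $b\gets b_0$
\WHILE{rounds remain and $W<\beta T/b_0$}
  \STATE Play a stage with radius $W$ and stake $b$
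  \IF{it fails}
    \STATE $W\gets2W$, $b\gets\max\{b/2,b_0\}$
  \ELSIF{$b<W$}
    \STATE $b\gets2b$
  \ELSE
    \STATE $W\gets2W$
  \ENDIF
\ENDWHILE
\STATE Play $y_t=g_W(S_{t-1})$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

By induction, the cumulative cost has norm less than $2W$ when a stage starts, and less than $2W+1$ throughout the stage. Let $\Delta$ be the increase of $\Psi_W(S_t)$ over the stage. Using (P1) and $W\ge2$, we get
\begin{equation}\label{eq:range}
\Delta\le2W,\qquad\norm{c_I}\le5W\quad\text{for every interval $I$ inside the stage.}
\end{equation}
The \emph{profit} $\Pi$ of a stage is the algorithm's gain during the stage minus $\Delta$. Its \emph{target} is $\theta=2b$ if it succeeds and $\theta=-b$ if it fails. A subscript $i$ refers to the $i$th stage.

\begin{lemma}\label{lem:stake}
Let $m=\max\{0,\lceil\log_2(\beta T/b_0^2)\rceil\}$. Algorithm~\ref{alg:stake} plays at most $3m$ stages, and on every run
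\[
\regret\le(m+1)b_0+\sum_i(\theta_i-\Pi_i).
\]
\end{lemma}

\begin{proof}
The radius is doubled at most $m$ times, so there are at most $m$ failures and at most $m$ halvings of the stake. Since $b\le W\le2^mb_0$, the stake is doubled at most $2m$ times. Every stage doubles the radius or the stake, which bounds the number of stages.

We now telescope the potential. It starts at $b_0/2$ and ends at a value of at least $\norm{S_T}$. In the rounds after the loop, (P2) shows that it outgrows the gain by at most $\beta T/(2W)\le b_0/2$. An update of $W$ after round $T$ can be ignored. By (P3), any other doubling of $W$ leaves the potential unchanged if it follows a failure, and raises it by at most $W/2=b/2$ if it follows a success. Let $\kappa_i=b_i/2$ if stage $i$ succeeds with $b_i=W_i$, and $\kappa_i=0$ otherwise. Then
\[
\regret\le b_0+\sum_i(\kappa_i-\Pi_i).
\]
Let $b_{i+1}$ be the stake after stage $i$. Inspecting the three branches shows that
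\[
\theta_i-\kappa_i\ge2(b_{i+1}-b_i)-b_0\cdot\one\{\text{stage $i$ fails}\}.
\]
The stake starts at $b_0$ and never goes below it. Hence $\sum_i\kappa_i\le mb_0+\sum_i\theta_i$.
\end{proof}

\subsection{Full algorithm}\label{sec:full}

Round $\alpha$ down to a power of two and $H$ down to a power of four; this affects only constants. The full algorithm is Algorithm~\ref{alg:stake} with $b_0\ge256/\alpha$ and with Algorithm~\ref{alg:stage} as its stage routine. All parameters are powers of two, so the divisions into blocks and groups are exact.

\begin{algorithm}[ht]
\caption{One stage with radius $W$ and stake $b$.}\label{alg:stage}
\begin{algorithmic}
\STATE Set the clock to $bW$ rounds
\STATE $\rho\gets\min\{\alpha b/256,\sqrt H\}$, \ $p\gets16\rho/(\alpha W)$
\STATE Divide the $bW$ rounds into blocks of length $\rho^2$, and the blocks into groups of $1/p$
\STATE Select one block from each group, uniformly and independently
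\FOR{each round $t$ until the stage ends}
  \STATE If $t$ starts a selected block $I$, query $I\cap\{1,\dots,T\}$
  \STATE If $t$ lies in a selected block, play $y_t$ according to~\eqref{eq:z}; otherwise play $y_t=g_W(S_{t-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The full algorithm takes $O(d)$ time per round and has the following guarantees.
\begin{enumerate}
\item With $b_0=256/\alpha$, it has $\E[\regret]=O(L/\alpha)$, and on every run it makes $O\big(L/\alpha^2+\sqrt{T/H}/\alpha\big)$ queries.
\item Suppose $H\ge\alpha^2T$. For every $k\ge0$ there is a choice of $b_0$ with which it makes at most $k$ queries and has $\E[\regret]=O\big(\sqrt T\,e^{-\gamma\alpha^2k}+L/\alpha\big)$, where $\gamma>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the number of queries. Assume $m\ge1$, that is, $b_0<\sqrt T$, since otherwise there are no stages. A stage makes at most
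\begin{equation}\label{eq:count}
\frac{p\,bW}{\rho^2}=\frac{16b}{\alpha\rho}=\max\Big\{\frac{2^{12}}{\alpha^2},\frac{16b}{\alpha\sqrt H}\Big\}
\end{equation}
queries. A successful stage lasts $bW\le T$ rounds, so its stake is at most $\min\{W,T/W\}$. Successful stages with the same radius have distinct stakes. Summing over powers of two, the stakes of all successful stages add up to at most $\sum_W2\min\{W,T/W\}\le8\sqrt T$. This also bounds the total increase of the stake, and therefore its total decrease. A failed stage has $b_i\le2(b_i-b_{i+1})+b_0$, and $mb_0\le b_0(1+\log_2(T/b_0^2))\le2\sqrt T$. Therefore
\begin{equation}\label{eq:sumb}
\sum_ib_i\le26\sqrt T,
\end{equation}
and the total number of queries is $O(m/\alpha^2+\sqrt{T/H}/\alpha)$.

The regret bound rests on the following statement.

\begin{lemma}\label{lem:stage}
Every stage played by Algorithm~\ref{alg:stage} has $\E[\Pi]\ge\theta$.
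\end{lemma}

Together with Lemma~\ref{lem:stake}, it gives $\E[\regret]\le(m+1)b_0$. For $b_0=256/\alpha$ we have $m=O(L)$, which proves the first part.

For the second part, note that every stake satisfies $b^2\le2T$. Indeed, $b_0^2<T$, and a larger stake $b$ is first reached after a successful stage of at least $b^2/2$ rounds. Hence $\rho=\alpha b/256$ in every stage, and by~\eqref{eq:count} there are at most $3\cdot2^{12}m/\alpha^2$ queries. Let $j=\lfloor\alpha^2k/(3\cdot2^{12})\rfloor$, and let $b_0$ be the least power of two that is at least $\max\{256/\alpha,\,2^{-j/2}\sqrt T\}$. Then $m\le j$, so the budget is respected. If $b_0=256/\alpha$, the first part applies. Otherwise $(m+1)b_0\le2(j+1)2^{-j/2}\sqrt T=O(\sqrt T\,e^{-\gamma\alpha^2k})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $G=\sum_t\iprod{c_t,g_W(S_{t-1})}$, summed over the stage. The stage has at most $bW$ rounds, so (P2) gives $G\ge\Delta-b/2$. Each round lies in a selected block with probability exactly $p$. By~\eqref{eq:range}, the expected gain outside the selected blocks is
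\begin{equation}\label{eq:base}
(1-p)G\ge\Delta-\frac b2-2pW.
\end{equation}
By Lemma~\ref{lem:harvest}, a full block gains at least $\alpha\rho/4$ if it is selected, whichever good hint is returned. At most one block is cut short by the end of the stage. If selected, it gains at least $-5W$, by Lemma~\ref{lem:harvest} and~\eqref{eq:range}. Since $pW\le b/16$, a stage with $n$ full blocks has
\[
\E[\Pi]\ge-\frac b2-7pW+\frac{pn\alpha\rho}4\ge-b+\frac{pn\alpha\rho}4.
\]
If the stage succeeds, then $n=bW/\rho^2$ and the last term equals $4b$.
\end{proof}

\section{Extensions}\label{sec:ext}

An algorithm that relies on a handful of hints might be expected to be fragile. We show that it can be protected against faulty hints and against unlucky samples.

\subsection{Bad hints}\label{sec:bad}

\begin{theorem}\label{thm:bad}
There is an algorithm that makes the same queries as the one in Theorem~\ref{thm:main}(1) and has all of the following guarantees.
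\begin{enumerate}
\item If each hint satisfies $\E[\iprod{h,c_I}]\ge\alpha\norm{c_I}$ conditionally on the past and on the query, then $\E[\regret]=O(L/\alpha)$.
\item If the hints are $\alpha$-good for another fixed sequence $c_1',\dots,c_T'$, then $\E[\regret]\le O(L/\alpha)+\frac1{16}\sum_t\norm{c_t-c_t'}$.
\item For arbitrary hints, $\regret=O(\sqrt{T\log T})$ on every run.
\end{enumerate}
\end{theorem}

The first two parts follow from~\eqref{eq:harvest}. The third uses the known asymmetric rule for combining two algorithms~\cite{EKMW08,SNL14}.

\subsection{High-probability bounds}

The regret of Algorithm~\ref{alg:stage} can fluctuate widely, because FTRL may gain or lose as much as $\rho^2$ in one block. To control this, we add a bet on large movements and abandon a block as soon as that bet has paid off.

\begin{theorem}\label{thm:hp}
For every $\delta\in(0,1/2)$ there is an algorithm that makes $O\big(L\log(L/\delta)/\alpha^2+\sqrt{T/H}/\alpha\big)$ queries and has regret $O(L\log(L/\delta)/\alpha)$ with probability at least $1-\delta$.
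\end{theorem}

\section{Lower bounds}\label{sec:lb}

We first show that both parts of Theorem~\ref{thm:main} are optimal among dimension-free guarantees, and then turn to deterministic algorithms. Throughout this section, $\alpha\le1/4$ and $d\ge2T+1$.

\begin{theorem}\label{thm:lb}
For every randomized algorithm that makes at most $k$ queries, the worst-case expected regret over unit-length costs and $\alpha$-good hints is at least
\[
\text{(a)}\ \ \frac{\log(1+\alpha^2T)}{12\alpha};\qquad
\text{(b)}\ \ \frac{\sqrt T}{18}\,e^{-48\alpha^2k};\qquad
\text{(c)}\ \ \frac{\sqrt T}{16}-8\alpha k\sqrt H.
\]
In particular, if $k\le k^\star/512$ with $k^\star$ as in~\eqref{eq:kstar}, it is at least $(\alpha^2T)^{1/4}/(32\alpha)$.
\end{theorem}

For single-round hints, a logarithmic lower bound appears in~\cite{DFHJ17} and a bound of the form (c) in~\cite{BCKP21}. Our instances add an outward drift to the orthogonal adversary of Abernethy et al.~\cite{ABRT08}. Let $e_0,w_1,\dots,w_T$ be orthonormal, let $0<\mu\le\mu_t\le1/2$, and write $\mu_{1:t}=\mu_1+\dots+\mu_t$. Define
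\begin{equation}\label{eq:instance}
Z_0=\frac4\mu e_0,\qquad u_t=\frac{Z_{t-1}}{\norm{Z_{t-1}}},\qquad c_t=\mu_tu_t+\sqrt{1-\mu_t^2}\,w_t,\qquad Z_t=Z_{t-1}+c_t.
\end{equation}
Each $u_t$ is a nonnegative combination of $e_0,w_1,\dots,w_{t-1}$. In particular, $\norm{c_t}=1$.

\begin{lemma}\label{lem:drift}
In the construction~\eqref{eq:instance}:
\begin{enumerate}
\item $\displaystyle\norm{S_T}\ge\mu_{1:T}+\frac38\sum_{t=1}^T\frac1{4/\mu+2\mu_{1:t}}$.
\item If $\mu_t\ge2\alpha/\sqrt{|I|}$ for all $t\in I$, then $e_0$ is an $\alpha$-good hint for $I$.
\end{enumerate}
\end{lemma}

Long queries can thus be answered without revealing anything. The main task is to limit the value of short ones.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We construct a random instance, so by averaging we may assume that the algorithm is deterministic. Take $\mu_t=\mu$ for all $t$. Let $e_0,a_1,\dots,a_T,f_1,\dots,f_T$ be orthonormal. Let $U$ be a Haar-random orthogonal map of $\mathrm{span}(a_1,\dots,a_T)$, and let $\xi_1,\dots,\xi_T$ be uniform signs, all independent. Put
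\[
w_t=2\alpha\,Ua_t+\sqrt{1-4\alpha^2}\,\xi_tf_t .
\]

\emph{The hints.} Call $I$ \emph{short} if $|I|<4\alpha^2/\mu^2$. Other intervals receive the hint $e_0$, which is good by Lemma~\ref{lem:drift}. A short interval receives $h_I=Ua_I/\sqrt{|I|}$, where $a_I=\sum_{t\in I}a_t$. This unit vector has nonnegative inner product with $e_0$ and with every $w_s$, and hence with every $u_t$. It is good because
\[
\iprod{h_I,c_I}\ge2\alpha\sqrt{1-\mu^2}\sqrt{|I|}\ge\sqrt3\,\alpha\sqrt{|I|},\qquad
\norm{c_I}\le\mu|I|+\sqrt{|I|}\le\tfrac32\sqrt{|I|}.
\]

\emph{The gain in one round.} Let $\mathcal F_t$ be generated by $(Ua_s,\xi_s)_{s<t}$ and the hints received before $y_t$ is played. It determines $y_t$ and $u_t$. Let $V_t$ be spanned by $a_1,\dots,a_{t-1}$ and the vectors $a_I$ of the short queries made so far. Write $P_V$ for the orthogonal projection onto $V$.

The subspace $V_t$ has finitely many possible values. Fix one of them, $V$. The involution $U\mapsto U(2P_V-\mathrm{Id})$ preserves Haar measure and leaves $U$ unchanged on $V$. On the event $\{V_t=V\}$ it therefore preserves everything revealed so far, and hence the event itself. It also reverses the sign of $U(a_t-P_Va_t)$. It follows that $\E[Ua_t\mid\mathcal F_t]=UP_{V_t}a_t$. Since $\xi_t$ is independent of $\mathcal F_t$,
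\begin{equation}\label{eq:oneround}
\E[\iprod{c_t,y_t}\mid\mathcal F_t]\le\mu+2\alpha\norm{P_{V_t}a_t}.
\end{equation}

\emph{The total gain.} Let $\ell$ be the largest permitted length of a short query. Thus $\ell\le\min\{H,4\alpha^2/\mu^2\}$, and we set $\ell=0$ if $\mu\ge2\alpha$. Fix a complete run and cut time at both ends of every short query. The union of these queries splits into at most $2k$ segments $Q$, each of length at most $\ell$. The subspace $V_t$ is contained in the span of $a_1,\dots,a_{t-1}$ and all the $a_Q$. The projection of $a_t$ onto this larger span is zero if $t$ lies in no segment. It has norm $1/\sqrt j$ if $t$ is the $j$th last round of a segment. Hence $\sum_t\norm{P_{V_t}a_t}\le2k\cdot2\sqrt\ell$ on every run.

Comparison with an integral gives $\sum_{t=1}^T(4/\mu+2\mu t)^{-1}\ge\frac1{2\mu}\log(1+\mu^2T/3)$. With Lemma~\ref{lem:drift} and~\eqref{eq:oneround}, we conclude that for every $\mu\in(0,1/2]$,
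\begin{equation}\label{eq:master}
\E[\regret]\ge\frac1{6\mu}\log\Big(1+\frac{\mu^2T}3\Big)-8\alpha k\sqrt\ell .
\end{equation}

\emph{Choosing the drift.} Taking $\mu=2\alpha$ gives (a). Taking $\mu=\sqrt{3/T}$, which is allowed since $T\ge64$, gives (c). For (b), let $\mu=\sqrt{3/T}\exp(48\alpha^2k+1/2)$, so that the claimed bound is at most $1/(6\mu)$. If $\mu\le1/2$, then~\eqref{eq:master} is at least $(96\alpha^2k+1)/(6\mu)-16\alpha^2k/\mu=1/(6\mu)$. If $\mu>1/2$, then $1/(6\mu)<1/3$ and (b) follows from (a).

Finally, if $k\le k^\star/512$, then $k\le L/(256\alpha^2)$ or $k\le\sqrt{T/H}/(256\alpha)$. Apply (b) in the first case and (c) in the second.
\end{proof}

Against a deterministic algorithm, the adversary can anticipate the queries, as in~\cite{BCKP21}. It then adds just enough drift to each queried interval.

\begin{theorem}\label{thm:det}
For every $H$ and every deterministic algorithm that makes at most $k$ queries, where $1\le k\le T$, there are unit-length costs and $\alpha$-good hints on which
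\[
\regret\ge\frac1{38}\min\Big\{\sqrt T,\ \frac1\alpha\sqrt{\frac Tk}\Big\}.
\]
For fixed $\alpha$, regret $O(\log T)$ therefore requires $k=\Omega(T/\log^2T)$.
\end{theorem}

\begin{proof}
Let $\mu=\max\{1,\alpha\sqrt k\}/\sqrt T$. We build the instance by simulating the algorithm and answering $e_0$ to every query. In round $t$, let $\mu_t$ be the largest of $\mu$ and the numbers $2\alpha/\sqrt{|I|}$ over queried intervals $I\ni t$. All such queries have been made by then. Choose $w_t$ orthogonal to $e_0,w_1,\dots,w_{t-1}$ and $y_t$. By Lemma~\ref{lem:drift} all hints are good, and the algorithm gains at most $\mu_{1:T}$.

A query raises the drift only if $|I|<4\alpha^2/\mu^2$, and then by at most $2\alpha\sqrt{|I|}\le4\alpha^2/\mu$ in total. Thus $\mu_{1:T}\le\mu T+4\alpha^2k/\mu\le5\mu T$. Also $4/\mu\le4\mu T$. Lemma~\ref{lem:drift} now gives $\regret\ge\frac38\cdot\frac T{14\mu T}\ge\frac1{38\mu}$.
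\end{proof}

\section{Arbitrary costs and norms}\label{sec:general}

Now let $\norm\cdot$ be any norm on $\R^d$ such that $\frac12\norm\cdot^2$ is $(1/\beta)$-strongly convex with respect to $\norm\cdot$, where $\beta\ge1$. For example, $\ell_q$ with $1<q\le2$ has $\beta=1/(q-1)$. Actions and hints lie in the unit ball. The costs are arbitrary subject to $\norm{c_t}_*\le1$, and a hint is $\alpha$-good if $\iprod{h,c_I}\ge\alpha\norm{c_I}_*$. We take $H=T$.

\begin{theorem}\label{thm:general}
Let $r\ge2$ be an integer and $J=\lceil\log_rT\rceil$. There is an algorithm that makes $O(\beta rJ^2\log T/\alpha^2)$ queries on every run and has
\[
\E[\regret]=O\Big(\frac{\beta J\log T}\alpha\Big).
\]
\end{theorem}

The choices $r=2$ and $r=\lceil T^{\varepsilon/2}\rceil$ give the two bounds in the introduction.

The conjugate of a $\sigma$-strongly convex function is $(1/\sigma)$-smooth in the dual norm (see, e.g.,~\cite{SS12}). So if $g_W(s)$ is the maximizer in the definition of $\Psi_W$, then (P1)--(P3) hold with $s$ and $z$ measured in $\norm\cdot_*$. Section~\ref{sec:stake} applies with the same convention, and only the stage routine has to change.

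The new difficulty is that the number of rounds says nothing about how far the cumulative cost moves. The costs may vanish for a long time and then arrive in a burst, while the length of a query must be named in advance. We let the clock count movement, and we guess the speed of that movement at random.

Round $\alpha$ down, and $\beta$ and $J$ up, to powers of two. Set $b_0=2^{12}\beta J/\alpha$. A stage with radius $W$ and stake $b$ uses the parameters
\[
\rho=\frac b{b_0},\qquad n=\frac{bW}{4\beta\rho^2},\qquad p=\frac b{16W}.
\]

\noindent{\bf The clock.}
Let $t_0$ be the round preceding the stage. Let $t_i$ be the first $t>t_{i-1}$ with $\norm{S_t-S_{t_{i-1}}}_*\ge\rho$. We call $\{t_{i-1}+1,\dots,t_i\}$ the $i$th \emph{move}. The clock runs out at $t_n$.

\medskip\noindent{\bf Windows and slots.}
For each $j\in\{0,\dots,J-1\}$ we define \emph{$j$-windows} online. Suppose that round $t$ belongs to the $i$th move, that $t-t_{i-1}\le r^{j+1}$, and that $t$ lies in no earlier $j$-window of this stage. Then a $j$-window of length $r^j$, truncated at $T$, opens at $t$. A \emph{$j$-slot} runs from the opening of one $j$-window until just before the next opening, or to the end of the stage. For each $j$, the $j$-slots partition the stage.

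\medskip\noindent{\bf Play.}
Choose $j$ uniformly at random. Divide the $j$-slots into consecutive groups of $1/p$, and select a uniformly random position in each group. Outside the selected slots, play $g_W(S_{t_{i-1}})$ during the $i$th move. In a selected slot, query its window, play $(h+\alpha v_s)/2$ in the $s$th round of the window, and play $0$ once the window is over. To define $v_s$, let $D_s$ be the partial sums in the window and let $\tau$ be the first $s$ with $\norm{D_s}_*\ge\rho/4$. For $s\le\tau$ we take $v_s=0$. For $s>\tau$ we take a fixed unit vector $v_s=v$ with $\iprod{v,D_\tau}=-\norm{D_\tau}_*$.

\medskip
Every move is covered by the windows of some scale $j$, and it makes those windows gain $\Omega(\alpha\rho)$. Guessing the scale costs the factor $J$ in the regret.

\section{Conclusions}

The number of hints needed for logarithmic regret is governed by how far ahead a hint looks. It is of order $\sqrt T$ for single-round hints, falls as $\sqrt{T/H}$ with the range $H$, and levels off at $\log T$. Our bounds are tight for unit-length Euclidean costs in high dimension. We have not shown that the logarithmic factors in Theorem~\ref{thm:general} are optimal. It also remains to prove Theorem~\ref{thm:lb}(b) in fixed dimension, and to obtain our query bounds without knowledge of $\alpha$.

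\begin{thebibliography}{99}
\small
\bibitem{ABRT08} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.
\bibitem{BCMS26} F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and F.~E.~Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.
\bibitem{BS15} M.~Beiglb\"ock and P.~Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 21(1), 2015.
\bibitem{BCKP20} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Online learning with imperfect hints. In \emph{ICML}, 2020.
\bibitem{BCKP21} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Logarithmic regret from sublinear hints. In \emph{NeurIPS}, 2021. arXiv:2111.05257.
\bibitem{Burk66} D.~L.~Burkholder. Martingale transforms. \emph{Ann.\ Math.\ Statist.}, 37(6), 1966.
\bibitem{Chen15} N.~Chen, A.~Agarwal, A.~Wierman, S.~Barman, and L.~Andrew. Online convex optimization using predictions. In \emph{SIGMETRICS}, 2015.
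\bibitem{DFHJ17} O.~Dekel, A.~Flajolet, N.~Haghtalab, and P.~Jaillet. Online learning with a hint. In \emph{NeurIPS}, 2017.
\bibitem{DGLR26} S.~Di~Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem{Flas21} G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and L.~Mackey. Online learning with optimism and delay. In \emph{ICML}, 2021.
\bibitem{HM07} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. In \emph{COLT}, 2007.
\bibitem{HLGS17} R.~Huang, T.~Lattimore, A.~Gy\"orgy, and C.~Szepesv\'ari. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. \emph{JMLR}, 18, 2017.
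\bibitem{LYL26} Y.~Liu, L.~Yang, and S.~Lei. OCO-S$^2$: Online convex optimization with stateful costs and sparse communication. arXiv:2605.16047, 2026.
\bibitem{RS17} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.
\bibitem{Russo24} M.~Russo, A.~Celli, R.~Colini~Baldeschi, F.~Fusco, D.~Haimovich, D.~Karamshuk, S.~Leonardi, and N.~Tax. Online learning with sublinear best-action queries. In \emph{NeurIPS}, 2024. arXiv:2407.16355.
\bibitem{SNL14} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NeurIPS}, 2014.
\bibitem{SS12} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2), 2012.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
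Consider first the algorithm of Theorem~\ref{thm:main}(1). The quality of the hints was used only to drop the term $\frac12(\iprod{h,c_I}-\alpha\norm{c_I})$ of~\eqref{eq:harvest} in selected full blocks $I$. Whether a block is full depends only on the costs. In the first case the term therefore has nonnegative expectation. In the second case it is at least $-\sum_{t\in I}\norm{c_t-c_t'}$, and each block is selected with probability $p\le1/16$. This proves the first two guarantees for that algorithm.

Let $y_t$ be its actions, and let $y_t'=g_{\sqrt T}(S_{t-1})$. By (P1) and (P2), the actions $y_t'$ have regret at most $\sqrt T$. Put $d_t=\iprod{c_t,y_t'-y_t}\in[-2,2]$ and $\eta=\min\{1/4,\sqrt{(\log T)/T}\}$. Define
\[
\omega_1=\eta,\qquad\omega_{t+1}=\omega_t(1+\eta d_t),\qquad\lambda_t=\frac{\omega_t}{1+\omega_t},
\]
and play $(1-\lambda_t)y_t+\lambda_ty_t'$. This adds $\sum_t\lambda_td_t$ to the gain. Since $1+\omega_{t+1}=(1+\omega_t)(1+\eta\lambda_td_t)$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
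\[
\sum_t\lambda_td_t\ge\frac{\log(1+\omega_{T+1})}\eta-1\ge\max\Big\{0,\ \sum_td_t-4\eta T-\frac{\log(1/\eta)}\eta\Big\}-1.
\]
The combination thus loses at most $1$ relative to $(y_t)$, and $O(\sqrt{T\log T})$ relative to $(y_t')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $\Lambda$ be the least power of two that is at least $\log(3\lceil\log_2(\alpha^2T)\rceil/\delta)$. Then round $\alpha$ and $H$ as in Section~\ref{sec:full}, and run Algorithm~\ref{alg:stake} with $b_0=2^{13}\Lambda/\alpha$. In each stage, use the clock, blocks and selection rule of Algorithm~\ref{alg:stage}, with
\[
\rho=\min\Big\{\frac{\alpha b}{2^{13}\Lambda},\sqrt H\Big\},\qquad R=\frac{32\rho}\alpha\le\frac b{256\Lambda},\qquad p=\frac{16R}W.
\]
A stage makes at most $512b/(\alpha\rho)$ queries. The proof of~\eqref{eq:sumb} is unchanged, so the total is $O(\Lambda L/\alpha^2+\sqrt{T/H}/\alpha)$.

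The \emph{active part} of a block ends with the first round in which $\norm{D_s}\ge R$, or the block ends, or the stage ends. In the active part of a selected block, play
\[
\tfrac18z_s+\tfrac78\,D_{s-1}/R,
\]
with $z_s$ from~\eqref{eq:z}. In the active part of any other block, play $g_W(S_{t-1})$. Outside the active parts, play $(1-p)g_W(S_{t-1})$. We show that each stage has $\Pi\ge\theta$ with probability at least $1-e^{-\Lambda}$. The theorem then follows from Lemma~\ref{lem:stake} and a union bound over the stages.

Fix a stage. For its $i$th block, let $\zeta_i\le2R$ be the norm of the total cost over the active part. Let $G_i$ be the gain of $g_W(S_{t-1})$ over that part, and put
\[
q_i=\frac{\zeta_i^2+2\rho^2}{4R},\qquad A_i=q_i-G_i.
\]
For blocks that start after the stage has ended, put $q_i=G_i=A_i=0$. None of these numbers is random.

Suppose that block $i$ is selected. By~\eqref{eq:square}, the term $\frac78D_{s-1}/R$ gains at least $7(\zeta_i^2-\rho^2)/(16R)$. By Lemma~\ref{lem:harvest}, the term $\frac18z_s$ gains at least $\alpha\rho/32=\rho^2/R$ if the active part has all $\rho^2$ rounds, and at least $-\zeta_i/8$ in any case. The gain in the active part is therefore at least
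\begin{itemize}
\item $(7\zeta_i^2+9\rho^2)/(16R)\ge q_i$, if the active part has all $\rho^2$ rounds;
\item $(5\zeta_i^2-7\rho^2)/(16R)\ge q_i$, if $\zeta_i\ge R$, because $R\ge32\rho$;
\item $(7\zeta_i^2-7\rho^2-2R^2)/(16R)\ge q_i-R$ otherwise.
\end{itemize}
The third case can occur only for the last block of the stage. With $G$ as in Lemma~\ref{lem:stage}, the gain in the stage is thus at least
\begin{equation}\label{eq:hpgain}
(1-p)G+p\sum_iG_i+\sum_{i\text{ selected}}A_i-R.
\end{equation}

By convexity and (P2), $G_i$ is within $\rho^2/(2W)\le\rho$ of the change of $\Psi_W$ over the active part. Hence $|G_i|\le\zeta_i+\rho$. Also $q_i\le(\zeta_i+\rho)/2$. It follows that $|A_i|\le\frac32(\zeta_i+\rho)$ and $A_i^2\le18Rq_i$. With $\lambda=1/(36R)$ we have $\lambda|A_i|\le1$, and so
\[
e^{-\lambda A_i}\le1-\lambda A_i+\lambda^2A_i^2\le1-\lambda(q_i/2-G_i).
\]
Averaging within each group and multiplying over the independent groups gives
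\[
\E\exp\Big(-\lambda\sum_{i\text{ selected}}A_i\Big)\le\exp\Big(-\lambda p\sum_i(q_i/2-G_i)\Big).
\]
By Markov's inequality, with probability at least $1-e^{-\Lambda}$ the sum over selected blocks is at least $p\sum_i(q_i/2-G_i)-36R\Lambda$. On this event,~\eqref{eq:hpgain} and~\eqref{eq:base} give
\[
\Pi\ge-\frac b2-32R-37R\Lambda+\frac p2\sum_iq_i\ge-b+\frac p2\sum_iq_i.
\]
A successful stage has $bW/\rho^2$ blocks, each with $q_i\ge\rho^2/(2R)$. The last term is then at least $4b$.
\end{proof}

\section{Proofs for Section~\ref{sec:lb}}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $r_t=\norm{Z_t}$. Since $w_t$ is orthogonal to $Z_{t-1}$, we have $r_t^2=(r_{t-1}+\mu_t)^2+1-\mu_t^2$. Hence $r_t\ge r_{t-1}+\mu_t$, and
\[
\frac3{8r_t}\ \le\ r_t-r_{t-1}-\mu_t=\frac{1-\mu_t^2}{r_t+r_{t-1}+\mu_t}\ \le\ \frac1{2r_0}=\frac\mu8.
\]
It follows that $r_0+\mu t\le r_t\le r_0+2\mu_{1:t}$. Summing the left inequality of the display and using $\norm{S_T}\ge r_T-r_0$ proves the first part.

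For the second part, note that $u_1=e_0$ and $\iprod{e_0,u_{t+1}}=\iprod{e_0,u_t}(r_{t-1}+\mu_t)/r_t$. These inner products are therefore positive, and
\[
\iprod{e_0,u_t}^2\ge\prod_{1\le s<t}\Big(1-\frac1{r_s^2}\Big)\ge1-\sum_{s\ge1}\frac1{(r_0+\mu s)^2}\ge1-\frac1{\mu r_0}=\frac34.
\]
Let $\mu_I=\sum_{t\in I}\mu_t$, which is at least $2\alpha\sqrt{|I|}$ by assumption. Since $\alpha\le1/4$,
\[
\alpha\norm{c_I}\le\alpha\mu_I+\alpha\sqrt{|I|}\le\tfrac34\mu_I\le\iprod{e_0,c_I}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a stage. Its moves, and its windows and slots at every scale, depend only on the costs. For each $j$, at most $r$ windows open during one move, because they open at least $r^j$ rounds apart and within its first $r^{j+1}$ rounds. There are thus at most $rn$ slots. The number $prn=2^{18}\beta rJ^2/\alpha^2$ is an integer, and it bounds the number of queries in the stage. Since $b_0^2\ge\beta$, we have $m\le\lceil\log_2T\rceil$. By Lemma~\ref{lem:stake}, it remains to prove that $\E[\Pi]\ge\theta$.

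\emph{Outside the selected slots.} The stage contains at most $n$ moves, the last of which may be unfinished. The total cost of each has dual norm at most $\rho+1\le2\rho$. Applying (P2) once per move, the actions $g_W(S_{t_{i-1}})$ would gain
\[
G\ge\Delta-\frac{2\beta n\rho^2}W=\Delta-\frac b2
\]
over the whole stage. Each round lies in a selected slot with probability exactly $p$, so~\eqref{eq:base} holds again.

\emph{One window.} From now on, truncate all windows at the end of the stage. For a window $I$, let $\phi(I)=\rho/4$ if some partial sum in $I$ has dual norm at least $\rho/4$, and let $\phi(I)=\norm{c_I}_*$ otherwise. In both cases $\sum_s\iprod{c_s,v_s}\ge\phi(I)-\norm{c_I}_*$. Indeed, in the first case the sum equals $\iprod{v,c_I-D_\tau}\ge\norm{D_\tau}_*-\norm{c_I}_*$, and in the second it is zero. A selected window therefore gains at least
\[
\frac\alpha2\phi(I)+\frac12\big(\iprod{h,c_I}-\alpha\norm{c_I}_*\big).
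\]
The second term is nonnegative unless the end of the stage cut the window short. For each $j$ this happens to at most one window, and the term is then at least $-5W$ by~\eqref{eq:range}.

Let $\Phi$ be the sum of $\phi(I)$ over the windows of all $J$ scales. Each of them is selected with probability $p/J$. Since $pW=b/16$, we obtain
\[
\E[\Pi]\ge-\frac b2-7pW+\frac{p\alpha\Phi}{2J}\ge-b+\frac{p\alpha\Phi}{2J}.
\]
This settles failed stages. For a successful stage we show that $\Phi\ge n\rho/8$. The last term is then at least $p\alpha n\rho/(16J)=4b$, which completes the proof.

\emph{Charging moves to windows.} Each of the $n$ moves has length between $1$ and $T\le r^J$. Assign to it a scale $j\in\{0,\dots,J-1\}$ such that its length lies in $[r^j,r^{j+1}]$. By the rule for opening windows, the $j$-windows cover the entire move.

We claim that the $j$-windows meeting the move have total $\phi$-value at least $\rho/4$. This is clear if one of them has a partial sum of dual norm at least $\rho/4$. Otherwise, the part of the move in the first of these windows has total cost of dual norm less than $\rho/2$, being a difference of two partial sums. The total cost of the whole move has dual norm at least $\rho$, so the move meets more than one window. Its part in the last window is a prefix, and contributes less than $\rho/4$. By the triangle inequality, the windows in between satisfy $\sum_I\phi(I)=\sum_I\norm{c_I}_*\ge\rho/4$, as claimed.

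Finally, a $j$-window has length at most $r^j$, so it meets at most two moves of scale $j$. Summing the claim over all moves gives $2\Phi\ge n\rho/4$.
\end{proof}

\end{document}
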